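# A CLASSIFICATION OF THE WORST-CASE DUALITY GAP FOR SEPARABLE CONIC INTEGER PROGRAMS WITH FALLBACK DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider separable problems with $I$ terms, finite decision sets, and a coupling inequality in the order of a pointed convex cone of any dimension. We impose the domination assumption of Bertsekas and Sandell, which gives each term a fallback decision of least consumption. Costs are scaled so that no term saves more than one unit by leaving its fallback. For every class of cones, the worst-case duality gap is then bounded, or is $I^{\theta+o(1)}$ with $1/2\le\theta<1$, or equals the trivial bound $I$ for all $I$. The gap per term tends to zero if and only if the gap has a finite bound $\chi$ on those problems in which no saving at all is feasible. In that event the gap is at most a constant, depending only on $\chi$, times $I^{\theta_\chi}$, where $\theta_\chi=1-(2+o(1))/(\chi\ln\chi)$ as $\chi\to\infty$. The constant 2 is best possible. For the $p$-norm cone over $R^n$ with fixed $1<p<\infty$, the worst-case gap has the exact order $\min(I,n)^{\max(1/p,1/2)}$.

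## 1. INTRODUCTION

The case for applying Lagrangian relaxation to a large separable integer program rests on the duality gap being small compared with the number $I$ of terms. Following Aubin and Ekeland [2], Bertsekas and Sandell [1] bounded the gap by $m+1$ times the nonconvexity of one term, where $m$ is the number of coupling constraints. They assumed that any mixture of the decisions of a term can be replaced by a single decision that consumes no more. This gives exact feasibility with no constraint qualification. Estimates of this kind have since been refined [3],[4] and made constructive [5]. All of them count constraints, and they give no decay of the gap per term once $m$ is comparable with $I$. That situation is common for robust and conic constraints, where one inequality may have a dimension much larger than $I$.

There are two partial remedies. One may tolerate a small violation of the constraint and use approximate forms of the Shapley-Folkman theorem [6],[7]. In a fixed Banach space, approximate convexification is governed by B-convexity [8]. Alternatively, one may exploit a special cone. Lau and Zhou [9] round semidefinite covering problems with rank one data to exact feasibility, at a cost controlled by the order of the matrices. Saunderson [10] and Friedland [11] obtain sparse reweighted approximations of sums in cones that have a self-concordant barrier of small parameter. These are sufficient conditions. To our knowledge, no necessary and sufficient condition has been given for the conclusion of [1] to hold in unbounded dimension.

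We give such a condition, for finite decision sets under the domination assumption, and we determine the possible growth exponents of the worst-case gap. The condition involves only the problems in which no term can profitably leave its least consuming decision. If the dual is wrong by a bounded amount on these, then the gap per term decays like a power of $I$ on all problems. Otherwise the dual can be wrong by the whole cost, for every $I$. We also find the asymptotically sharp relation between the bound and the power. The results apply to $p$-norm cones, whose barrier parameters are unbounded for $p\ne2$, and these cones realize every exponent in $[1/2,1)$.

Our invariant $\chi$ is the total sensitivity of Langberg and Schulman [12], taken over a whole cone. A closely related quantity gives lower bounds on barrier parameters [13]. Sampling theorems based on sensitivity, such as those of [12], also require a bound on a combinatorial dimension. The main new step here, Lemma 3, shows that for a whole cone no such bound is needed. The passage from a fixed gain to a power law follows the pattern of Beck [14] and Pisier [15], and a similar self-improvement occurs in Benoist's work on Hilbert geometries [16]. The exact exponent is identified with the Maurey-Pisier theorem [17].

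## 2. A CLASSIFICATION OF THE DUALITY GAP

Let $Z$ be a real vector space, and let $K^*$ be a convex cone of linear functionals that separates the points of $Z$. By a *cone* we mean a nonzero set of the form

$$K=\{z\in Z\mid \mu(z)\ge0\text{ for all }\mu\in K^*\}.$$

This includes all nonzero closed pointed convex cones in $R^m$. It also includes the nonnegative functions in a linear space of functions, and hence infinite systems of inequalities. We write $y\le z$ for $z-y\in K$. The dimension of $K$ is that of its span. The primal and dual problems are

$$\text{(P)}\qquad \text{minimize }\sum_{i=1}^I f_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\quad \sum_{i=1}^I h_i(x_i)\le b,$$

$$\text{(D)}\qquad \text{maximize }\sum_{i=1}^I\min_{x\in X_i}\big[f_i(x)+\mu(h_i(x))\big]-\mu(b)\quad\text{subject to}\quad \mu\in K^*,$$

where $f_i:X_i\to R$, $h_i:X_i\to Z$, and $b\in Z$.

**Assumption A1:** Problem (P) is feasible.

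**Assumption A2:** Each $X_i$ is finite.

**Assumption A3:** For each $i$ and each $y\in\mathrm{conv}\,h_i(X_i)$, some $x\in X_i$ satisfies $h_i(x)\le y$.

For the orthant, Assumption A3 follows from the assumption of the same name in [1]. For finite sets it has a simple meaning.

**Lemma 1:** Under Assumption A2, Assumption A3 holds if and only if each $h_i(X_i)$ has a least element.

**Proof:** Sufficiency is clear. For necessity, work in the span of $H=h_i(X_i)$. There the cone is closed and pointed, so the functionals that are positive on its nonzero elements form a nonempty open convex set $U$.

Suppose that some $\mu\in U$ has two minimizers in $H$. The segment between them contains a point $y\notin H$. Any $h\in H$ with $h\le y$ would have $\mu(h)<\mu(y)$, which is impossible. This contradicts Assumption A3.

The minimizer is therefore unique, and so it is locally constant in $\mu$. Since $U$ is connected, it is a single point $h^0$. By the bipolar theorem, $h-h^0\in K$ for all $h\in H$. Q.E.D.

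Let $x_i^0$ be a cheapest decision at which $h_i$ is least. We call it the *fallback* of term $i$. An *option* is a pair $j=(i,x)$ with $f_i(x)<f_i(x_i^0)$. Its increment and its saving are

$$a_j=h_i(x)-h_i(x_i^0)\in K,\qquad g_j=f_i(x_i^0)-f_i(x)>0 .$$

Let $E$ be the largest saving, or zero if there is no option. It is at most the largest range of an $f_i$, which is the overestimate of nonconvexity used in [1]. The residual $c=b-\sum_ih_i(x_i^0)$ lies in $K$ by Assumption A1. Put

$$W=\sum_if_i(x_i^0)-\inf(P),\qquad V=\sum_if_i(x_i^0)-\sup(D).$$

The duality gap is $V-W$. The mixtures of decisions form a compact convex set, so the minimax theorem gives

$$V=\max\Big\{\sum_j\lambda_jg_j\ \Big|\ \lambda\ge0,\ \ \sum_j\lambda_ja_j\le c,\ \ \sum_{j\text{ of term }i}\lambda_j\le1\text{ for all }i\Big\}.\tag{1}$$

The same maximum over integer $\lambda$ is $W$. In particular $0\le W\le V\le IE$.

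Our lower estimates use only *binary problems*. These have $X_i=\{0,1\}$, $f_i(x)=1-x$, $h_i(x)=xa_i$ with $0\ne a_i\in K$, and $b=c\in K$.

For $0\ne u\in K$, let $Z_u$ be the space of all $z$ with $-tu\le z\le tu$ for some $t$. On $Z_u$ define

$$M_u(z)=\min\{t\mid z\le tu\}=\sup\{\mu(z)\mid\mu\in K^*,\ \mu(u)=1\},\qquad |z|_u=M_u(z)+M_u(-z).$$

Then $|\cdot|_u$ is a norm on $Z_u/Ru$, and $|a|_u\le M_u(a)$ for $a\in K\cap Z_u$. Define

$$\chi(K)=\sup\Big\{\sum_{j=1}^nM_u(v_j)\ \Big|\ n\ge1,\ v_j\in K,\ u=\sum_{j=1}^nv_j\ne0\Big\}.\tag{2}$$

**Lemma 2:**

(a) $\chi(K)$ is the supremum of the duality gap over all problems with cone $K$ that satisfy Assumptions A1 through A3 and have $E\le1$ and $W=0$.

(b) Let $\chi(K)\le\chi<\infty$, and let $Z'\subset Z_u$ be a finite-dimensional subspace containing $u$. Then some linear functional $\ell$ on $Z'$ satisfies

$$\ell(u)\le\chi,\qquad a\le\ell(a)u\quad\text{for all }a\in K\cap Z'.\tag{3}$$

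Conversely, if such a functional exists for every $u$ and $Z'$, then $\chi(K)\le\chi$.

**Proof:** (a) Suppose that $W=0<V$. Let $\lambda$ be optimal in Eq. 1, and put $u=\sum\lambda_ja_j\le c$. No option satisfies $a_j\le c$. Hence $u\ne0$, and $M_u(a_j)>1$ whenever $\lambda_j>0$. It follows that $V\le\sum M_u(\lambda_ja_j)\le\chi(K)$.

Conversely, take nonzero $v_j$ as in Eq. 2, put $\sigma_j=M_u(v_j)\in(0,1]$, and let $t>1$. The binary problem with $a_j=tv_j/\sigma_j$ and $c=u$ has $W=0$. The choice $\lambda_j=\sigma_j/t$ gives $V\ge\sum\sigma_j/t$.

(b) For $w\in K\cap Z'$, let $\Phi(w)$ be the supremum of $\sum M_u(v_j)$ over the decompositions $w=\sum v_j$ in $K\cap Z'$. This function is concave and positively homogeneous. Adjoining the summand $M_u(w)u-w$ shows that $\Phi(w)\le\chi M_u(w)$.

The point $u$ is interior to $K\cap Z'$ in $Z'$, so $\Phi$ has a supergradient $\ell$ there. By homogeneity, $\ell(u)=\Phi(u)\le\chi$ and $\ell\ge\Phi\ge M_u$ on $K\cap Z'$. The converse follows by summing $M_u(v_j)\le\ell(v_j)$. Q.E.D.

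For example, $\chi(K)=m$ for the orthant of $R^m$, and $\chi(K)=d$ for the $d\times d$ positive semidefinite matrices. The upper bounds follow from Eq. 3 with $\ell(a)=\mathrm{tr}(u^+a)$, where $u^+$ is the pseudoinverse. The lower bounds follow by summing the diagonal unit matrices.

Now let $\mathcal K$ be a nonempty class of cones, and put $\chi(\mathcal K)=\sup_{K\in\mathcal K}\chi(K)$. Let $\Gamma(I)$ be the supremum of the duality gap over all problems with $I$ terms and a cone in $\mathcal K$ that satisfy Assumptions A1 through A3 and have $E\le1$. Trivially $\Gamma(I)\le I$. With $\epsilon_1,\epsilon_2,\dots$ independent uniform signs, put

$$B(n)=\sup\Big\{\mathbb E\Big|\sum_{i=1}^n\epsilon_iz_i\Big|_u\ \Big|\ K\in\mathcal K,\ 0\ne u\in K,\ |z_i|_u\le1\Big\}.\tag{4}$$

**Proposition 1:** Every class $\mathcal K$ falls in exactly one of the following cases.

(a) The dimensions of its cones are bounded by some $m$. Then $\Gamma(I)\le m$ for all $I$.

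(b) The dimensions are not bounded, and $\chi(\mathcal K)<\infty$. Then the limit $\theta=\lim_{n\to\infty}\ln B(n)/\ln n$ exists and lies in $[1/2,1)$. For each $\theta'>\theta$ there is a constant $C$ such that

$$\frac{I^\theta}{4\chi(\mathcal K)}\le\Gamma(I)\le CI^{\theta'}\qquad\text{for all }I.$$

(c) $\chi(\mathcal K)=\infty$. Then $\Gamma(I)=I$ for all $I$.

To state a uniform estimate, let $\chi\ge2$ and define

$$\kappa=\frac{\chi-1}{\chi+1},\qquad N=\lceil3\chi\ln\chi\rceil,\qquad\theta_\chi=\frac{\ln(\kappa N+2)}{\ln N}.\tag{5}$$

Since $N>\chi+1$, we have $\theta_\chi<1$. Expansion of the logarithm gives

$$\theta_\chi=1-\frac{2+o(1)}{\chi\ln\chi}\qquad\text{as }\chi\to\infty .$$

**Proposition 2:**

(a) Let $\chi\ge2$ and $\chi(K)\le\chi$. Every problem with cone $K$ that satisfies Assumptions A1 through A3 has

$$\inf(P)-\sup(D)\le C_\chi E^{1-\theta_\chi}V^{\theta_\chi}\le C_\chi E\,I^{\theta_\chi},$$

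where $C_\chi$ depends only on $\chi$.

(b) For each $\eta>0$ and all sufficiently large $\chi$, some class with $\chi(\mathcal K)\le\chi$ has $\Gamma(I)\ge\frac12I^{1-(2+\eta)/(\chi\ln\chi)}$ for all $I$.

**Proposition 3:** Let $1<p<\infty$ and $K_p^n=\{(t,x)\in R\times R^n\mid\|x\|_p\le t\}$. For this cone, $\Gamma(I)$ lies between two positive multiples of

$$\min(I,n)^{\max(1/p,\,1/2)},$$

with constants that depend only on $p$.

## 3. AN UPPER ESTIMATE OF THE DUALITY GAP

Throughout this section, $\chi\ge2$ and all cones satisfy $\chi(K)\le\chi$. We first show that this forces a definite amount of cancellation in every signed sum.

**Lemma 3:** For all $0\ne u\in K$ and $z_1,\dots,z_n\in Z_u$,

$$\mathbb E\Big|\sum_i\epsilon_iz_i\Big|_u\le\kappa\sum_i|z_i|_u+2\max_i|z_i|_u .\tag{6}$$

**Proof:** Put $t_i=|z_i|_u$, $S=\sum t_i$, and $t=\max t_i$. We may assume that $t>0$. Adding multiples of $u$ to the $z_i$ changes neither side, so we may also assume that $-t_iu/2\le z_i\le t_iu/2$.

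For each sign vector $\epsilon$, define the following elements of $K$:

$$v_i(\epsilon)=\tfrac12t_iu-\epsilon_iz_i,\qquad w(\epsilon)=\sum_iv_i(\epsilon).$$

Let $\sigma_i(\epsilon)=M_{w(\epsilon)}(v_i(\epsilon))$, with $\sigma_i(\epsilon)=0$ if $w(\epsilon)=0$. By Eq. 2,

$$\sum_i\sigma_i(\epsilon)\le\chi .\tag{7}$$

Let $\epsilon^i$ be $\epsilon$ with its $i$th sign reversed. Then $v_i(\epsilon^i)=t_iu-v_i(\epsilon)$ and $w(\epsilon^i)\le w(\epsilon)+tu$. Hence

$$t_iu-v_i(\epsilon)\le\sigma_i(\epsilon^i)\,[\,w(\epsilon)+tu\,].\tag{8}$$

For each $\epsilon$, choose any $\mu_\epsilon\in K^*$ with $\mu_\epsilon(u)=1$, and put $y(\epsilon)=\mu_\epsilon(w(\epsilon))\ge0$. Applying $\mu_\epsilon$ to Eq. 8 and summing over $i$, we obtain

$$\frac{S+t}{y(\epsilon)+t}-1\le\sum_i\sigma_i(\epsilon^i).$$

Each $\epsilon^i$ has the same distribution as $\epsilon$. By Eq. 7, the mean of the right side is therefore at most $\chi$. Jensen's inequality gives $\mathbb Ey+t\ge(S+t)/(\chi+1)$, and so

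$$\mathbb E\,\mu_\epsilon\Big(\sum_i\epsilon_iz_i\Big)=\frac S2-\mathbb Ey\le\frac{\kappa S}2+t .$$

Taking the supremum over the choices of $\mu_\epsilon$ gives the same bound for $\mathbb EM_u(\sum\epsilon_iz_i)$. By symmetry, the left side of Eq. 6 is twice this mean. Q.E.D.

**Lemma 4:** We have $\theta_\chi>1/2$, and $B(n)\le30\,n^{\theta_\chi}$ for all $n$.

**Proof:** Take $N$ from Eq. 5, and write $\theta=\theta_\chi$ and $Q=\kappa N+2=N^\theta$. Since $\kappa\ge1/3$, we have $Q\ge N/3+2\ge1.6\sqrt N$. This proves the first claim.

Split a random signed sum of $Nn$ vectors of norm at most one into $N$ sums $Y_1,\dots,Y_N$ of $n$ vectors each. Changing one sign changes $|Y_l|_u$ by at most 2, so the Efron-Stein inequality bounds its variance by $n$. Hence

$$\mathbb E\max_l|Y_l|_u\le B(n)+\sqrt{Nn}.$$

The $Y_l$ are independent and symmetric. We may therefore multiply them by fresh random signs and apply Lemma 3 conditionally on their values. This gives

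$$B(Nn)\le QB(n)+2\sqrt{Nn}.$$

By induction, $B(N^k)\le Q^k\big(1+2\sum_{l\ge1}1.6^{-l}\big)\le5Q^k$.

The function $B$ is nondecreasing and subadditive. Thus, for $N^k\le n<N^{k+1}$,

$$B(n)\le\frac{2n}{N^k}\,5N^{k\theta}\le10\,n^\theta N^{1-\theta}=10\,n^\theta\frac NQ\le30\,n^\theta .$$

Q.E.D.

We now convert cancellation into an exactly feasible solution. Options that are large relative to the total consumption cannot be rounded against that total. We set them aside, round them against their own smaller total, and repeat.

**Lemma 5:** Suppose that $B(n)\le\beta n^\theta$ for all $n$, where $\beta\ge1$ and $1/2\le\theta<1$. Under Assumptions A1 through A3,

$$V-W\le CE^{1-\theta}V^\theta,$$

where $C$ depends only on $\chi$, $\beta$, and $\theta$.

**Proof:** The claim is trivial if $V\le E$. After scaling we may assume that $E=1<V$. Let $\lambda$ be optimal in Eq. 1, and discard the options with $\lambda_j=0$. The *mass* of a set of options is the sum of its $\lambda_j$.

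*Layers.* For $q\ge1$, let $J_{q1}$ consist of the options with $2^{-q}<g_j\le2^{1-q}$. For $k\ge1$, define recursively

$$n_{qk}=2^{q+1-k}V,\qquad u_{qk}=\sum_{j\in J_{qk}}\lambda_ja_j,$$

$$L_{qk}=\Big\{j\in J_{qk}\ \Big|\ a_j\le\frac{2\chi}{n_{qk}}u_{qk}\Big\},\qquad J_{q,k+1}=J_{qk}\setminus L_{qk}.$$

The mass of $J_{q1}$ is at most $n_{q1}$. Eq. 2, applied to the summands of $u_{qk}$, bounds the mass of $J_{q,k+1}$ by $n_{qk}/2$. (If $u_{qk}=0$, this set is empty.) So $J_{qk}$ has mass at most $n_{qk}$ for all $k$. It is eventually empty, and the layers $L_{qk}$ partition the options.

*Rounding.* Put

$$\eta_{qk}=72\beta\chi\,q^2k^2\,n_{qk}^{\theta-1},\qquad\pi_{qk}=\max\Big(0,\ 1-\sum_{l\le k}\eta_{ql}\Big).$$

Independently of the other terms, let each term select its option $j\in L_{qk}$ with probability $\pi_{qk}\lambda_j$, and its fallback with the remaining probability. Let $Y_{qk}$ be the sum of the selected increments in $L_{qk}$. We claim that, with probability at least $3/4$,

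$$Y_{qk}\le\mathbb EY_{qk}+\eta_{qk}u_{qk}\qquad\text{whenever }\pi_{qk}>0 .\tag{9}$$

Fix such a pair $(q,k)$ and omit its subscripts. We may assume that $u\ne0$. Since $\eta<1$, we have $n>1$. The vector $Y$ is a sum of independent vectors $\zeta_i$, one for each term, with $0\le\zeta_i\le\tau u$ and $\tau=2\chi/n$. The number $\nu$ of nonzero $\zeta_i$ has mean at most $n$. Symmetrization and Jensen's inequality give

$$\mathbb E|Y-\mathbb EY|_u\le2\,\mathbb E\Big|\sum_i\epsilon_i\zeta_i\Big|_u\le2\tau\beta\,\mathbb E\nu^\theta\le2\tau\beta n^\theta .$$

Fix $\mu\in K^*$ with $\mu(u)=1$. The variance of $\mu(Y)$ is at most $\tau^2n$, and $M_u(z)\le|z|_u+\mu(z)$ on $Z_u$. Therefore

$$\mathbb E\max\big(0,M_u(Y-\mathbb EY)\big)\le2\tau\beta n^\theta+\tau\sqrt n\le6\beta\chi n^{\theta-1}.$$

By Markov's inequality, Eq. 9 fails for this pair with probability at most $1/(12q^2k^2)$. These numbers sum to less than $1/4$, which proves the claim.

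*Feasibility.* Suppose that Eq. 9 holds. Put $w_{ql}=\sum_{j\in L_{ql}}\lambda_ja_j\in K$. Then $\mathbb EY_{qk}=\pi_{qk}w_{qk}$ and $u_{qk}=\sum_{l\ge k}w_{ql}$. Also $Y_{qk}=0$ if $\pi_{qk}=0$. For each $q$ we obtain

$$\sum_kY_{qk}\le\sum_l\Big(\pi_{ql}+\sum_{k\le l,\ \pi_{qk}>0}\eta_{qk}\Big)w_{ql}\le\sum_lw_{ql},$$

because each coefficient is at most one. Summing over $q$ bounds the total selected increment by $\sum\lambda_ja_j\le c$.

*Saving.* The mean saving falls short of $V$ by at most

$$\sum_q2^{1-q}\sum_k\eta_{qk}n_{qk}=144\beta\chi V^\theta\sum_{q,k}q^2k^2\,2^{-q(1-\theta)}2^{-(k-1)\theta}=C'V^\theta ,$$

where the series converges. The variance of the saving is at most $\sum\lambda_jg_j^2\le V$. By Chebyshev's inequality, the saving is at least $V-C'V^\theta-2\sqrt V$ with probability at least $3/4$. This event and Eq. 9 occur together with probability at least $1/2$. We may take $C=C'+2$. Q.E.D.

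Lemmas 4 and 5, together with $V\le IE$, prove Proposition 2(a).

## 4. PROOF OF THE CLASSIFICATION

**Proof of Proposition 1(a):** This is the classical argument [1],[3]. Let $K$ have dimension at most $m$, and let $\lambda$ be optimal in Eq. 1. Replace the conic constraint by at most $m$ equations that fix $\sum\lambda_ja_j$, and give each fallback its own weight. The resulting linear program has a basic optimal solution with at most $I+m$ positive weights. Each term uses at least one of these, so at most $m$ terms are mixed.

Fix the decisions of the other terms. The problem that remains satisfies Assumptions A1 through A3, and its gap is at least the original gap. Since $\Gamma$ is nondecreasing,

$$\Gamma(I)=\Gamma(\min(I,m))\le m .\tag{10}$$

Lemma 2(a) now gives $\chi(\mathcal K)\le m$, so the three cases are disjoint. Q.E.D.

**Proof of Proposition 1(c):** Take nonzero $v_j$ and $u$ as in Eq. 2, and put $\sigma_j=M_u(v_j)$ and $S=\sum\sigma_j$. Choose $\mu_j\in K^*$ with $\mu_j(u)=1$ and $\mu_j(v_j)>\sigma_j/2$.

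Draw indices $j_1,\dots,j_I$ independently with probabilities $\sigma_j/S$. Put $a_i=v_{j_i}/\sigma_{j_i}$ and $\xi_i=\mu_{j_i}$. Then $\xi_i(a_i)>1/2$. For $l\ne i$ we have $\mathbb E\xi_i(a_l)=1/S$, because $\mathbb Ea_l=u/S$. Some outcome therefore satisfies

$$\sum_i\sum_{l\ne i}\xi_i(a_l)\le I^2/S .$$

Consider the binary problem with these increments and with $c=\lambda\sum_la_l$, where $\lambda=1/(1+2I^2/S)$. For every $i$,

$$\xi_i(c)\le\lambda\big(\xi_i(a_i)+I^2/S\big)<\xi_i(a_i).$$

No option can be selected. Hence $W=0$, while $V\ge\lambda I$. Since $S$ can be arbitrarily large, $\Gamma(I)=I$. Q.E.D.

**Proof of Proposition 1(b):** For a normed space $X$, let $T_X(k)$ be the least constant $T$ such that

$$\mathbb E\Big\|\sum_{i=1}^k\epsilon_iz_i\Big\|^2\le T^2\sum_{i=1}^k\|z_i\|^2\qquad\text{for all }z_1,\dots,z_k\in X .$$

It is nondecreasing in $k$ and at most $\sqrt k$. It is also submultiplicative, as one sees by grouping the summands and giving each group a fresh sign.

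Let $T(k)$ be the supremum of $T_X(k)$ over the spaces $X=Z_u/Ru$ arising from $\mathcal K$, and define

$$\theta=\frac12+\inf_{k\ge2}\frac{\ln T(k)}{\ln k}\ \ge\ \frac12 .$$

For every $\theta'>\theta$, submultiplicativity gives a constant $\beta$ such that

$$B(n)\le\sqrt n\,T(n)\le\beta n^{\theta'}\qquad\text{for all }n.\tag{11}$$

For the reverse estimate we need the following result ([17]; see also [18], Chapter 13).

**Maurey-Pisier Theorem:** Let $Y$ be an infinite-dimensional Banach space, and let $p$ be the supremum of the exponents $r$ for which $Y$ has Rademacher type $r$. For every $n$ and $\eta>0$, some subspace of $Y$ is $(1+\eta)$-isomorphic to $\ell_p^n$.

If $\theta>1/2$, choose spaces $X_l$ in our family with $T_{X_l}(l)\ge l^{\theta-1/2}/2$. For fixed $k\ge2$,

$$T_{X_l}(k)^{\lceil\ln l/\ln k\rceil}\ge T_{X_l}(l),$$

and so $\liminf_lT_{X_l}(k)\ge k^{\theta-1/2}$. If $\theta=1/2$, choose instead spaces $X_l$ of dimension at least $l$. To do so, take for $u$ a sum of $l+1$ linearly independent elements of a cone in $\mathcal K$.

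Let $Y$ be an ultraproduct of the completions of the $X_l$ along a free ultrafilter. In both cases $Y$ is infinite-dimensional, and $T_Y(k)\ge k^{\theta-1/2}$ for all $k$. Type $r$ would imply $T_Y(k)=O(k^{1/r-1/2})$. The exponent $p$ of the theorem therefore satisfies $1/p\ge\theta$.

Each finite-dimensional subspace of $Y$ embeds almost isometrically in some $X_l$ [19]. Hence for every $I$ there are $K\in\mathcal K$, $u\in K$, and $z_1,\dots,z_I\in Z_u$ with

$$|z_i|_u\le1,\qquad\Big|\sum_i\pm z_i\Big|_u\ge\tfrac12I^\theta\quad\text{for every choice of signs}.\tag{12}$$

Eqs. 11 and 12 show that $\ln B(n)/\ln n\to\theta$. Lemma 4, with $\chi=\max(2,\chi(\mathcal K))$, shows that $\theta<1$. The upper estimate follows from Eq. 11 and Lemma 5, since it suffices to treat $\theta'<1$.

For the lower estimate, take $\ell$ from Lemma 2(b) on the span of $u,z_1,\dots,z_I$, so that $1\le\ell(u)\le\chi(\mathcal K)$. Add multiples of $u$ to the $z_i$ to make $\ell(z_i)=0$. Since $\ell$ is nonnegative on the cone, $M_u(z_i)\ge0$. Thus $M_u(-z_i)\le1$, and $a_i=u+z_i$ is a nonzero element of $K$.

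The binary problem with these increments and $c=\frac12\sum a_i$ has $V\ge I/2$. An optimal solution selects $W$ options and leaves a slack

$$s=(I/2-W)\,u+\tfrac12\sum_i\pm z_i\ \in K .$$

By Eqs. 3 and 12,

$$\tfrac14I^\theta\le|s|_u\le M_u(s)\le\ell(s)=(I/2-W)\,\ell(u).$$

It follows that $V-W\ge I^\theta/(4\chi(\mathcal K))$. Q.E.D.

## 5. ESTIMATES FOR THE p-NORM CONES

Fix $1<p<\infty$, and put $\psi(s)=|1+s|^p-1-ps$.

**Lemma 6:** Suppose that $A,A'>0$ satisfy

$$A\,\psi(-s/A)\le A'\psi(s)\qquad\text{for all }s\in R.\tag{13}$$

Then $\chi(K_p^n)\le2+A+A'$ for all $n$.

**Proof:** We verify Eq. 3. If $u$ is on the boundary of the cone, strict convexity gives $Z_u=Ru$ and there is nothing to prove. So let $u=(1,w)$ with $\|w\|_p<1$. Put

$$\phi(x)=\|x\|_p^p,\qquad\Delta=1-\phi(w),\qquad D(z)=\phi(w+z)-\phi(w)-\phi'(w)z .$$

Then $D(z)=\sum_j|w_j|^p\psi(z_j/w_j)$, where a summand with $w_j=0$ is its limit $|z_j|^p$. Eq. 13 therefore gives $AD(-z/A)\le A'D(z)$.

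Write a general vector as $a=(t,tw+z)$, and define the linear functional $e(a)=t\Delta-\phi'(w)z$. For $t>0$,

$$a\in K_p^n\quad\text{if and only if}\quad tD(z/t)\le e(a).\tag{14}$$

Let $\ell(a)=(1+A)t+(1+A')e(a)/\Delta$, so that $\ell(u)=2+A+A'$. Take $a\in K_p^n$ with $t=1$, and put $L=\ell(a)$. We have $e(a)\ge D(z)\ge0$, and hence $L-1\ge A$. Since $D$ is convex and $D(0)=0$,

$$(L-1)D\Big(\frac{-z}{L-1}\Big)\le AD(-z/A)\le A'e(a)\le L\Delta-e(a)=e(Lu-a).$$

By Eq. 14, $a\le Lu$. Homogeneity covers the other elements of the cone. Q.E.D.

**Proof of Proposition 3:** All constants in this proof depend only on $p$. The function $\psi$ is positive away from zero. By its behavior at zero and at infinity, it is comparable with $\min(s^2,|s|^p)$ if $p<2$, and with $s^2+|s|^p$ if $p\ge2$. Both functions are even. Thus Eq. 13 holds with $A=1$ and some $A'$, and $\chi(K_p^n)$ is bounded in $n$.

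Next we estimate $B$. Take $u=(1,w)$ as above. The vectors $(0,z)$ with $\phi'(w)z=0$ represent a subspace $H$ of codimension at most one in $Z_u/Ru$. On $H$, both $M_u(0,z)$ and $M_u(0,-z)$ are nonnegative. By Eq. 14, the norm $|\cdot|_u$ on $H$ is therefore within a factor 2 of the gauge of the convex set

$$\Omega=\{z\mid D(z)\le\Delta,\ D(-z)\le\Delta\}.$$

Define

$$\Omega_2=\Big\{z\ \Big|\ \sum_j|w_j|^{p-2}z_j^2\le\Delta\Big\},\qquad\Omega_p=\{z\mid\|z\|_p^p\le\Delta\}.$$

When $p<2$ and $w_j=0$, the first condition is understood to require $z_j=0$.

If $p\ge2$, the comparison for $\psi$ places $\Omega$ between constant multiples of $\Omega_2\cap\Omega_p$. If $p<2$, it places $\Omega$ between constant multiples of $\Omega_2+\Omega_p$. For one inclusion, split the coordinates according to which expression attains the minimum. For the other, use the convexity of $D$.

So $H$ is uniformly isomorphic to a subspace of a quotient of $\ell_2\oplus\ell_p$. It has type $\min(p,2)$ with a uniform constant [18]. The same holds for $Z_u/Ru$, which has a projection of norm at most 2 onto $H$. Hence $B(k)\le\beta k^{\max(1/p,1/2)}$ for all $k$. Lemma 5 and Eq. 10 give the upper estimate.

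For the lower estimate, let $k\le\min(I,n)$, and let $y_1,\dots,y_k$ be unit vectors of $\ell_p^n$. The binary problem with $a_i=(1,y_i)$ and $c=\frac12\sum a_i$ satisfies

$$V-W\ge k/2-W\ge\tfrac12\min_{\pm}\Big\|\sum_i\pm y_i\Big\|_p .\tag{15}$$

If $p\le2$, the coordinate vectors give $k^{1/p}/2$. If $p>2$, let $k$ be the largest admissible power of two, and take the columns of a Hadamard matrix of order $k$, divided by $k^{1/p}$. The inequality $\|x\|_p\ge k^{1/p-1/2}\|x\|_2$ on $R^k$ then gives $\sqrt k/2$. Q.E.D.

**Proof of Proposition 2(b):** Let $p=1+\delta$ with $\delta\to0$, and put

$$A=\frac1{\delta\ln^2(1/\delta)},\qquad A'=\frac{A^\delta+p}{A^\delta-p}=\frac{2+o(1)}{\delta\ln(1/\delta)} .$$

For small $\delta$ we have $A\ge1$, $A^\delta>p$, and $A'\ge4$. We check Eq. 13 in three ranges.

*The range $s\le0$.* For $r\ge0$, the derivative of $|1+r|^p-|1-r|^p$ is at most $2p$. Hence $\psi(r)\le\psi(-r)$. By convexity, $A\psi(|s|/A)\le\psi(|s|)\le\psi(s)$.

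*The range $0<s\le A$.* For $0\le r\le1$, the inequality $(1-r)^\delta\le1-\delta r$ gives $\psi(-r)\le\delta r^2$. Also

$$\psi(s)\ge\delta\int_0^s\ln(1+r)\,dr\ge\frac{\delta s^2}{2(1+s)} .$$

Therefore $A\psi(-s/A)/\psi(s)\le2(1+s)/A\le4$.

*The range $s>A$.* Here $A\psi(-s/A)\le s(s^\delta+p)$ and $\psi(s)\ge s(s^\delta-p)$. The ratio of these bounds decreases in $s$, so it is at most $A'$.

Since $A=o(A')$, Lemma 6 gives

$$\sup_n\chi(K_{1+\delta}^n)\le\frac{2+o(1)}{\delta\ln(1/\delta)} .$$

Now take $\delta=(2+\eta)/(\chi\ln\chi)$. For large $\chi$, the right side is at most $\chi$. By Eq. 15, the class of all the cones $K_{1+\delta}^n$ has

$$\Gamma(I)\ge\tfrac12I^{1/(1+\delta)}\ge\tfrac12I^{1-\delta}.$$

Q.E.D.

Two restrictions should be kept in mind. First, $\Gamma$ is a worst case over all data that the cones permit. A narrower family of data obeys the upper estimates but need not attain the lower ones.

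Second, Assumption A2 cannot be relaxed to the compactness assumed in [1]. If $K$ has dimension greater than $I$, there are linearly independent $z_1,\dots,z_I$ whose span meets $K$ only at zero. Take

$$X_i=[0,1],\qquad h_i(x)=xz_i,\qquad f_i(x)=4x(1-x),\qquad b=\tfrac12\sum_iz_i .$$

Assumptions A1 and A3 hold, but the only feasible point has every $x_i=1/2$, and the gap is $I$.

Within these limits, the propositions separate two properties that the estimate of [1] delivers together. A bounded worst-case gap requires bounded dimension. A vanishing gap per term requires only that $\chi(\mathcal K)$ be finite, and Proposition 2 then also gives $W/V\to1$ as $V/E\to\infty$. In particular, if the trivial estimate $\Gamma(I)\le I$ can be improved for even one value of $I$, then the gap per term decays like a power of $I$, uniformly in the dimension.
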